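\documentclass[a4paper,11pt,DIV=11,abstract=on]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\setkomafont{sectioning}{\rmfamily\bfseries}
\setkomafont{title}{\rmfamily}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tT}{\mathrm{T}}
\newcommand{\e}{\mathrm{e}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\poly}{poly}

\begin{document}
\title{On Global Minimizers in Robust PCA and a Randomized Weiszfeld Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
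\maketitle

\begin{abstract}
Robust PCA asks for the $K$-dimensional subspace with the least sum of Euclidean distances to given points.
Weiszfeld-like algorithms for this problem can end in a local minimum, and the known $(1+\varepsilon)$-approximation schemes for arbitrary dimension take time exponential in $1/\varepsilon$.
We replace Weiszfeld's weights by inverse Gaussian random variables and start from a convex relaxation.
Suppose that the $K$-th dimension lowers the optimal energy at least $1+\gamma$ times as much as the next one, $0<\gamma\le1$. This is the robust counterpart of an eigenvalue gap.
We prove that, for fixed $K$, a run of $O(\log\frac2\varepsilon)$ iterations comes within a factor $1+\varepsilon$ of the global minimum with probability at least $(\varepsilon/2)^{O(1/\gamma)}$, whatever the number and the dimension of the points.
Restarts therefore give a fully polynomial approximation scheme for fixed $K$ and $\gamma$.
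Under the randomized Exponential Time Hypothesis, an exponential dependence on $1/\gamma$ is unavoidable already for $K=1$.
For arbitrary data and fixed $K$, we obtain a randomized scheme whose exponent is $\varepsilon^{-1/2}$ up to logarithmic factors.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $y_1,\ldots,y_N\in\R^d$ and $1\le K<d$.
Principal component analysis (PCA) selects the $K$-dimensional subspace with the least sum of squared distances to these points.
The problem is non-convex, yet one eigenvalue decomposition solves it globally.
Its weakness is that a few distant points can dictate the answer.
A common remedy, which keeps the rotational invariance, is to drop the squares and to consider
\begin{equation}\label{E}
E(V):=\sum_{i=1}^N \dist(y_i,V),\qquad E_j:=\min_{\dim V\le j}E(V),
\end{equation}
where $V$ runs through linear subspaces.

In practice, \eqref{E} is minimized by reweighting schemes descending from Weiszfeld's algorithm for the geometric median \cite{We37}, see Ding et al.\ \cite{DZHZ06} and Lerman and Maunu \cite{LM18}.
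Our starting point is the work of Neumayer, Nimmer, Setzer and Steidl \cite{NNSS1} on the case $K=1$, continued for subspaces in \cite{NNSS2}.
They equipped the iteration with a special step at the \emph{anchor directions}, where a distance vanishes, and proved convergence to a critical point.
They also pointed out that this point need not be a global minimizer and recommended random restarts.
This raises the question whether randomization can provably find the global minimum, and how many restarts it takes.

Two groups of results bear on this question.
The first one assumes that sufficiently many well spread inliers lie on or near a subspace.
Then this subspace can be recovered by the convex relaxation REAPER \cite{LMTZ15}, by suitably initialized gradient descent \cite{MZL19}, and, for noiseless inliers, by smoothed reweighting from any starting point \cite{LLMZ25}.

The second group treats arbitrary data and asks for a subspace with $E(V)\le(1+\varepsilon)E_K$.
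After the work in \cite{SV12,DV07,FMSW10}, Clarkson and Woodruff \cite{CW15} achieved this in polynomial time plus $\exp(\poly(K/\varepsilon))$.
They also proved NP-hardness when $K$ is part of the input and $\varepsilon=1/\poly(d)$.
Recent coresets \cite{WY24,LMW26} shrink the instance on which the exponential search is run, and schemes polynomial in $1/\varepsilon$ exist for such fitting problems when $d$ is fixed \cite{HP26}.
For unbounded $d$, however, all bounds known to us have an exponent at least linear in $1/\varepsilon$, even for $K=1$.

In this paper, we show that a gap condition removes the exponential dependence on $1/\varepsilon$.
It is expressed through the increments
\[
g_j:=E_{j-1}-E_j .
\]
For squared distances, these numbers would be the eigenvalues of $\sum_i y_iy_i^\tT$.
We say that the data have \emph{gap} $\gamma\in(0,1]$ if
\begin{equation}\label{gap}
g_K\ge(1+\gamma)\,g_{K+1}.
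\end{equation}
In other words, the plot of the optimal energies has an elbow at $K$, which is the usual reason for choosing $K$ in the first place.
The condition involves no inlier model, and it does not make the minimizer unique.
For instance, the two points $(1,\pm\frac1{10})^\tT$ have gap $1$ for $K=1$, and each of them spans an optimal line.

We propose a Weiszfeld-like algorithm with random weights and prove three results.
\begin{itemize}
\item[i)] Under \eqref{gap}, a run of $O(\log\frac{2K}\varepsilon)$ iterations finds a subspace with $E(V)\le(1+\varepsilon)E_K$ with probability at least
\[
\Big(\frac{\varepsilon}{2K}\Big)^{O(K^2\log(2K)/\gamma)},
\]
see Theorem \ref{thm:main}. The bound does not depend on $N$ or $d$. For fixed $K$ and $\gamma$, polynomially many restarts suffice.
\item[ii)] Without any assumption on the data, the algorithm leads to a randomized approximation scheme with running time $\poly(N,d)+\exp\big(O(K^2\varepsilon^{-1/2}\log^2\frac{2K}\varepsilon)\big)$, see Theorem \ref{thm:sqrt}.
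\item[iii)] Under the randomized Exponential Time Hypothesis, no algorithm for $K=1$ and data with gap $\gamma$ runs in time $2^{o(1/\gamma)}$ times a polynomial in the input length and $1/\varepsilon$, see Theorem \ref{thm:lower}.
\end{itemize}
In the upper bounds, we count arithmetic operations and treat symmetric eigenvalue problems and random sampling as exact. All implied constants are absolute.

The weight distribution is borrowed from statistics.
It comes from writing the Laplace law as a scale mixture of Gaussians \cite{AM74} and is used in the Bayesian lasso \cite{PC08}, so our iteration can be read as an annealed stochastic EM algorithm \cite{CD85}.
Conditions comparing the optimal values for neighboring $K$ were introduced for $K$-means by Ostrovsky et al.\ \cite{ORSS12}.
For smooth convex functions of the projector, an eigenvalue gap was exploited in \cite{FG22}.
The new part is the global analysis. We show that a single random step can reduce a Hellinger-type distance to a prescribed global minimizer by a constant factor, and that under \eqref{gap} the probability of this event does not deteriorate as the distance tends to zero.

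\paragraph{Outline of the paper}
Section \ref{sec:prelim} collects two facts on reweighted PCA.
The algorithm is introduced in Section \ref{sec:alg} and analyzed in Section \ref{sec:conv}.
Data without a gap are treated in Section \ref{sec:nogap}.
Section \ref{sec:remarks} contains the lower bound and the extension to an unknown offset, and Section \ref{sec:concl} lists open questions.
The random matrix bounds we use are stated in Appendix \ref{sec:app}.

\section{Weiszfeld's Algorithm as Reweighted PCA}\label{sec:prelim}

For later use in Section \ref{sec:nogap}, we fix a subspace $W\subseteq\R^d$ with $\dim W>K$ and admit only subspaces $V\subseteq W$ in \eqref{E}.
The data need not lie in $W$. On first reading, one may take $W=\R^d$.
We assume $E_K>0$, since otherwise the span of the data solves the problem.

We identify a subspace $V$ with the orthogonal projector $P=P_V$ \emph{onto} it and set $\delta(P):=(\|y_i-Py_i\|)_{i=1}^N$.
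Further, $\langle\cdot,\cdot\rangle$ denotes the Frobenius inner product, $\|\cdot\|$ the Euclidean or spectral norm, and $\preceq$ the Loewner order.
Throughout, $V^*$ is a fixed global minimizer of dimension $K$, and
\[
P^*:=P_{V^*},\qquad \delta^*:=\delta(P^*),\qquad g:=g_{K+1}.
\]

For weights $w\in\R^N_{>0}$, let $C(w):=\sum_i w_i\,P_Wy_iy_i^\tT P_W$, regarded as an operator on $W$.
Given positive distances $r\in\R^N_{>0}$, the deterministic iteration of \cite{LM18} passes to the span of $K$ leading eigenvectors of $C(1/r)$, where $1/r$ is taken componentwise.
Outside the anchor set, the algorithm of \cite{NNSS1} performs one power step with the same matrix.

We compare distance vectors by means of
\[
\chi(x,r):=\sum_{i=1}^N\frac{(x_i-r_i)^2}{r_i},\qquad J(x,x'):=\sum_{i=1}^N\Big(\sqrt{x_i}-\sqrt{x_i'}\Big)^2,
\]
where $x,x'\in\R^N_{\ge0}$ and $r\in\R^N_{>0}$.
The function $\sqrt J$ is a metric, and $J(x,x')\le\|x-x'\|_1$ and $J(x,r)\le\chi(x,r)$.
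Since $\partial\chi/\partial r_i\le1$, we have
\begin{equation}\label{mono}
\chi(x,r')\le\chi(x,r)+\|r'-r\|_1\qquad\text{for } r'\ge r .
\end{equation}
Expanding the squares gives, for every projector $P$ onto a subspace of $W$,
\begin{equation}\label{id}
\langle C(1/r),P^*-P\rangle+\chi(\delta^*,r)=2\big(E(P)-E_K\big)+\chi(\delta(P),r).
\end{equation}
This is the majorization behind Weiszfeld's algorithm, with its remainder kept.

The second fact describes the gain from adding directions.
For a subspace $H\subseteq W$, let $z_i$ be the projection of $y_i$ onto $W\cap H^\perp$ and put
\[
S_H:=\sum_{y_i\notin H}\frac{z_iz_i^\tT}{\dist(y_i,H)}.
\]

\begin{lemma}\label{lem:add}
Every subspace $U\subseteq W\cap H^\perp$ satisfies
\[
\tfrac12\langle S_H,P_U\rangle\le E(H)-E(H+U)\le\langle S_H,P_U\rangle .
\]
In particular, $\|S_{V^*}\|\le 2g$.
\end{lemma}

\begin{proof}
Use $\dist(y_i,H+U)^2=\dist(y_i,H)^2-z_i^\tT P_Uz_i$ and $\frac v2\le1-\sqrt{1-v}\le v$ for $v\in[0,1]$.
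For the last claim, take $H=V^*$ and let $U$ be a line.
\end{proof}

\section{Weiszfeld-like Algorithm with Random Weights}\label{sec:alg}

For $x\ge0$ and $\beta>0$, consider the probability density
\[
f_{x,\beta}(w):=\sqrt{\frac{\beta}{2\pi w^3}}\,\exp\Big(-\frac{\beta(xw-1)^2}{2w}\Big),\qquad w>0 .
\]
If $x>0$, this is the inverse Gaussian law with mean $1/x$ and variance $1/(\beta x^3)$, so its mean is Weiszfeld's weight. Its moment generating function is given by
\begin{equation}\label{mgf}
\log\EE\,\e^{tw}=\beta\Big(x-\sqrt{x^2-2t/\beta}\Big),\qquad t\le\beta x^2/2 .
\end{equation}
If $x=0$, it is the L\'evy law. The weight is then still finite almost surely, so anchors need no special step.
For $\delta\in\R^N_{\ge0}$, we write $\mu_{\delta,\beta}$ for the law of independent weights $w_i$ with densities $f_{\delta_i,\beta}$.

\begin{lemma}\label{lem:change}
Let $\delta\in\R^N_{\ge0}$ and $r\in\R^N_{>0}$. If an event $\Omega$ has $\mu_{r,\beta}(\Omega)\ge\frac12$, then
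$\mu_{\delta,\beta}(\Omega)\ge\frac14\e^{-\beta\chi(\delta,r)}$.
\end{lemma}

\begin{proof}
We have $\log(f_{r_i,\beta}/f_{\delta_i,\beta})(w)=\frac\beta2(\delta_i^2-r_i^2)w-\beta(\delta_i-r_i)$.
Taking expectations under $\mu_{r,\beta}$ shows that the Kullback--Leibler divergence of $\mu_{r,\beta}$ from $\mu_{\delta,\beta}$ equals $\frac\beta2\chi(\delta,r)$.
By the data processing inequality, it is at least $-\frac12\log\mu_{\delta,\beta}(\Omega)-\log2$.
\end{proof}

The initial distances are taken from the REAPER problem \cite{LMTZ15},
\begin{equation}\label{reaper}
\min_M\ \sum_{i=1}^N\|y_i-My_i\|\quad\text{subject to}\quad 0\preceq M\preceq P_W,\quad \tr M=K .
\end{equation}
Its optimal value is at most $E_K$.
It is a convex program, and by the first bound of the next lemma its value is at least $E_K/(K+1)$.
The ellipsoid method therefore solves it up to a factor $1+\varepsilon$ in time polynomial in $N$, $d$ and $\log\frac{E_0}{\varepsilon E_K}$.
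For rational data and $W=\R^d$, this is polynomial in the input length and $\log\frac1\varepsilon$.

\begin{lemma}\label{lem:init}
Let $M$ be feasible for \eqref{reaper} with value $R$, and let $\delta_i:=\|y_i-My_i\|$. Then $E_K\le(K+1)R$.
If $R\le(1+\varepsilon)E_K$, then
\[
J(\delta,\delta^*)\le\varepsilon E_K+8Kg .
\]
\end{lemma}

\begin{proof}
The $(K+1)$-th largest eigenvalue of $M$ is at most $K/(K+1)$.
Hence $y_i$ has distance at most $(K+1)\delta_i$ from the span of $K$ leading eigenvectors of $M$. This gives the first claim.

Let $H:=V^*+MV^*$, $Q:=I-P_H$ and $u_i:=y_i-P^*y_i$.
The matrix $Q(I-M)$ vanishes on $V^*$. For $\delta_i^*=\|u_i\|>0$, it follows that
\[
\delta_i\ge\|Q(I-M)u_i\|\ge u_i^\tT Q(I-M)u_i/\delta_i^* .
\]
Since $2u^\tT QMu\le u^\tT QMQu+u^\tT Mu$, we conclude that
\[
(\delta_i^*-\delta_i)_+\le u_i^\tT Bu_i/\delta_i^*,\qquad B:=P_H-P^*+\tfrac12(QMQ+M).
\]
The matrix $B$ is positive semidefinite, has its range in $W$, and $\tr B\le2K$.
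By Lemma \ref{lem:add}, $\sum_i(\delta_i^*-\delta_i)_+\le\langle S_{V^*},B\rangle\le4Kg$.
Finally, $\|\delta-\delta^*\|_1=R-E_K+2\sum_i(\delta^*_i-\delta_i)_+$.
\end{proof}

Algorithm \ref{alg} doubles $\beta$ in each step.
The right initial value of $\beta$ depends on the unknown number $g$ and is guessed at random.
A single run does not need to know the gap.

\begin{algorithm}[htb]
\caption{Randomized Weiszfeld Algorithm for Minimizing $E$}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} $y_1,\ldots,y_N\in\R^d$, dimension $K$, accuracy $\varepsilon\in(0,1]$
\State compute a solution $M$ of \eqref{reaper} up to a factor $1+\varepsilon$
\State $\delta_i:=\|y_i-My_i\|$ for $i=1,\ldots,N$, and $R:=\sum_i\delta_i$
\State draw $j\in\{0,1,\ldots\}$ with probability $2^{-j-1}$ and set $\beta:=2^j/((K+1)R)$
\Repeat
\State draw $w\sim\mu_{\delta,\beta}$
\State $V:=$ span of $K$ leading eigenvectors of $C(w)$
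\State $\delta:=\delta(P_V)$, \quad $\beta:=2\beta$
\Until{the prescribed number of iterations is reached}
\State \textbf{Output:} the iterate $V$ of smallest energy
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}\label{sec:conv}

We first study one iteration.
The plan is to construct a smoothed version $r$ of the optimal distances $\delta^*$, to show that weights drawn from $\mu_{r,\beta}$ lead close to $\delta^*$ with probability at least $\frac12$, and to return to the actual law by Lemma \ref{lem:change}.
The vector $r$ appears only in the analysis.

We fix current distances $\delta\in\R^N_{\ge0}$ and numbers $\beta>0$, $\theta\in(0,1]$ and
\begin{equation}\label{L}
L\ge\log(8K+6\beta E_K).
\end{equation}
We abbreviate
\[
J:=J(\delta,\delta^*),\qquad \eta:=\frac1{40},\qquad\tau:=\frac1{800},\qquad m:=\frac{2\log(6K)}{\eta^2\beta},\qquad\Delta:=\frac{Km}{\theta}.
\]
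Operators on $W$ are written in blocks with respect to $W=V^*\oplus(W\cap V^{*\perp})$.
The projections of $y_i$ onto the two summands are denoted by $x_i$ and $z_i$, so that $\|z_i\|\le\delta_i^*$.

The smoothing is defined by a fixed point equation, modeled on the one for $\ell_1$ Lewis weights, see \cite{CP15}.

\begin{lemma}\label{lem:smooth}
There exist $r\in\R^N_{>0}$ with $r\ge\delta^*$ and a positive definite operator $A$ on $V^*$ such that the numbers $q_i:=x_i^\tT A^{-1}x_i$ and $s_i:=mq_i/r_i^2$ satisfy $s_i\le1$ and
\begin{gather}
A=mI+\sum_{i=1}^N(\theta+s_i)\frac{x_ix_i^\tT}{r_i},\qquad \sum_{i=1}^N\frac{q_i}{r_i}\le\frac K\theta,\qquad\sum_{i=1}^Ns_ir_i\le\Delta,\label{A}\\
\chi_0:=\chi(\delta^*,r)\le4\tau J+2\Delta,\qquad\chi(\delta,r)\le16J/\tau+2\Delta.\label{chi}
\end{gather}
\end{lemma}

\begin{proof}
Put $\rho_i:=\delta_i^*+\tau|\delta_i-\delta_i^*|+\Delta/N$.
The first two summands add up to at least $\tau\max\{\delta_i,\delta_i^*\}$, and
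$(\delta_i-\delta_i^*)^2\le4\max\{\delta_i,\delta_i^*\}(\sqrt{\delta_i}-\sqrt{\delta_i^*})^2$.
The third summand costs at most $\Delta/N$ per index by \eqref{mono}, and this is also true if $\delta_i=\delta_i^*=0$. Thus
\[
\chi(\delta^*,\rho)\le4\tau J+\Delta,\qquad\chi(\delta,\rho)\le16J/\tau+\Delta .
\]
For positive definite $A$, define $q_i$ as in the lemma, $r_i:=(\rho_i^2+mq_i)^{1/2}$ and $s_i:=mq_i/r_i^2\le1$.
The right-hand side of the first equation in \eqref{A} is then a continuous function of $A$ which maps the compact convex set
\[
\Big\{A:\ mI\preceq A\preceq mI+2\sum_ix_ix_i^\tT/\rho_i\Big\}
\]
into itself. By Brouwer's theorem, it has a fixed point.
Multiplying the fixed point equation by $A^{-1}$ and taking the trace gives $\theta\sum_iq_i/r_i\le K$.
Hence $\sum_is_ir_i=m\sum_iq_i/r_i\le\Delta$.
Since $0\le r_i-\rho_i\le(r_i^2-\rho_i^2)/r_i=s_ir_i$, the bounds \eqref{chi} follow from \eqref{mono}.
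\end{proof}

From now on, $r$ and $A$ are those of Lemma \ref{lem:smooth}, and $C:=C(1/r)$.
Since $r\ge\delta^*$, Lemma \ref{lem:add} yields
\begin{equation}\label{C22}
C_{22}\preceq2gI .
\end{equation}

\begin{lemma}\label{lem:conc}
Let $w\sim\mu_{r,\beta}$ and $G:=C(w)-C$. With probability at least $\frac12$,
\begin{equation}\label{good}
-G_{11}\preceq\eta A,\qquad G_{22}\preceq\Big(2\eta\theta g+\frac{2L}{\eta\theta\beta}\Big)I,\qquad\|A^{-1/2}G_{12}\|_F^2\le\frac{6K}{\theta\beta}.
\end{equation}
\end{lemma}

\begin{proof}
We show that each inequality fails with probability at most $\frac16$. The matrix $F$ below is defined in Lemma \ref{lem:tropp}.

1. Let $u:=\eta\beta m=2\log(6K)/\eta$, $v_i:=A^{-1/2}x_i$ and $F_i:=-uw_iv_iv_i^\tT$.
By \eqref{mgf} and $\sqrt{1+t}\ge1+\frac t2-\frac{t^2}8$ for $t\ge0$,
\[
\log\EE\,\e^{F_i}\preceq\Big(-\frac u{r_i}+\frac{u^2q_i}{2\beta r_i^3}\Big)v_iv_i^\tT=\Big(-u+\frac{u\eta}2s_i\Big)\frac{v_iv_i^\tT}{r_i}.
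\]
By \eqref{A}, we have $\sum_is_iv_iv_i^\tT/r_i\preceq I$, so that $F\succeq-uA^{-1/2}G_{11}A^{-1/2}-\frac{u\eta}2I$.
The first bound in Lemma \ref{lem:tropp} gives $F\preceq\log(6K)I=\frac{u\eta}2I$ with probability at least $\frac56$.

2. Let $\sigma:=\eta\theta$ and $F_i:=\frac{\beta\sigma}2w_iz_iz_i^\tT$.
By \eqref{mgf}, $\|z_i\|\le r_i$ and $1-\sqrt{1-t}\le\frac t2+\frac{t^2}2$ on $[0,1]$,
\[
\log\EE\,\e^{F_i}\preceq\frac{\beta\sigma}2(1+\sigma)\frac{z_iz_i^\tT}{r_i}.
\]
Hence $F\succeq\frac{\beta\sigma}2(G_{22}-\sigma C_{22})$ and $-\EE\tr F\le\frac{\beta\sigma^2}2\tr C_{22}\le\frac12\beta E_K$.
By \eqref{L}, we have $\e^L-L-1\ge\frac12\e^L\ge3\beta E_K$.
The second bound in Lemma \ref{lem:tropp} gives $F\preceq LI$ with probability at least $\frac56$. Now use \eqref{C22}.

3. By independence and \eqref{A},
\[
\EE\|A^{-1/2}G_{12}\|_F^2=\sum_{i=1}^N\frac{q_i\|z_i\|^2}{\beta r_i^3}\le\frac K{\theta\beta},
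\]
and Markov's inequality applies.
\end{proof}

The next lemma is deterministic, and it is here that global optimality and the gap enter.
As in bounds for the excess risk of classical PCA \cite{RW20}, we separate diagonal from off-diagonal blocks.
A projector $P$ of rank $K$ on $W$ has the form
\begin{equation}\label{blocks}
P=\begin{pmatrix}I-X&Z\\Z^\tT&Y\end{pmatrix},\qquad0\preceq X,Y\preceq I,\quad\tr X=\tr Y\le K,\quad ZZ^\tT=X-X^2\preceq X.
\end{equation}
We set
\[
\ell:=\langle C,P^*-P\rangle,\qquad\nu:=\langle C_{11},X\rangle-\langle C_{22},Y\rangle+\chi_0,
\]
so that $\ell=\nu-\chi_0-2\langle C_{12},Z\rangle$.
We call $\theta$ an \emph{effective gap} if, for some $\gamma\in(0,1]$, one of the following holds:
\begin{itemize}
\item[i)] $\theta=\gamma/K$ and $g_K\ge(1+\gamma)g$,
\item[ii)] $\theta=\gamma$ and $g_j\ge(1+\gamma)g$ for all $j\le K$.
\end{itemize}

\begin{lemma}\label{lem:det}
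For every projector \eqref{blocks}, the following holds true.
\begin{enumerate}
\item $0\le\nu\le2\ell+5\chi_0$ and $\ell+\chi_0\le2\nu$.
\item $\langle A,X\rangle\le3\nu+4\Delta+2\theta g\tr X$.
\item If $\theta$ is an effective gap, then $2\theta g\tr X\le\nu+\chi_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. By \eqref{id}, the inequality $\langle C,P^*-P'\rangle+\chi_0\ge0$ holds for all projectors $P'$ of rank $K$.
It extends to their convex hull $\{P':0\preceq P'\preceq I,\ \tr P'=K\}$.
For $|t|\le1$, this set contains
\[
P_t:=\begin{pmatrix}I-t^2X&tZ\\tZ^\tT&t^2Y\end{pmatrix},
\]
because $P_t\succeq\diag(I,tI)\,P\,\diag(I,tI)$ and $I-P_t\succeq\diag(tI,I)\,(I-P)\,\diag(tI,I)$. Therefore
\[
t^2(\nu-\chi_0)-2t\langle C_{12},Z\rangle+\chi_0\ge0 .
\]
The values $t=\pm1$ give $2|\langle C_{12},Z\rangle|\le\nu$, and hence $\nu\ge0$ and $\ell+\chi_0\le2\nu$.
The value $t=\frac12$ gives $4\langle C_{12},Z\rangle\le\nu+3\chi_0$, that is, $\nu\le2\ell+5\chi_0$.

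2. The proof of $\nu\ge0$ is valid for any positive vector in place of $r$.
We apply it to $r_i':=r_i/(1-s_i/2)$.
Since $0\le r'_i-r_i\le s_ir_i$, we have $\chi(\delta^*,r')\le\chi_0+\Delta$ and obtain
\[
0\le\nu+\Delta-\frac12\sum_{i=1}^Ns_i\frac{x_i^\tT Xx_i}{r_i}+\frac12\sum_{i=1}^Ns_i\frac{z_i^\tT Yz_i}{r_i}.
\]
The second sum is at most $\sum_is_ir_i\le\Delta$, so the first one is at most $2\nu+3\Delta$.
Moreover, $m\tr X\le\Delta$, and $\theta\langle C_{11},X\rangle\le\nu+2\theta g\tr X$ by \eqref{C22}.
In view of \eqref{A}, adding these three bounds proves the claim.

3. Let $\Pi$ project onto a $j$-dimensional subspace of $V^*$. Then \eqref{id}, applied to $P^*-\Pi$, shows that
\[
\langle C_{11},\Pi\rangle\ge2(E_{K-j}-E_K)-\chi_0 .
\]
In case i), we use $j=1$ to get $C_{11}\succeq(2(1+\gamma)g-\chi_0)I$.
With \eqref{C22}, this gives $2\gamma g\tr X\le\nu+K\chi_0$, and we divide by $K$.
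In case ii), the right-hand side is at least $2(1+\gamma)g\tr\Pi-\chi_0$ for every $\Pi$.
As $X$ is a convex combination of projectors, $\langle C_{11},X\rangle\ge2(1+\gamma)g\tr X-\chi_0$, and so $2\gamma g\tr X\le\nu$.
\end{proof}

\begin{proposition}\label{prop:step}
Let \eqref{L} hold, and let $D$ satisfy one of the following conditions:
\begin{itemize}
\item[a)] $D\ge K\big(\theta g+\frac L{\theta\beta}\big)$,
\item[b)] $D\ge\frac{K\log(2K)}{\theta\beta}$, where $\theta$ is an effective gap and $\beta\theta^2g\ge1600L$.
\end{itemize}
Let $w\sim\mu_{\delta,\beta}$, and let $P$ project onto the span of $K$ leading eigenvectors of $C(w)$.
Then, for an absolute constant $c_0$, with probability at least $\exp(-c_0\beta(J+D))$,
\[
\Psi(P):=J(\delta(P),\delta^*)+E(P)-E_K\le\tfrac14J+c_0D .
\]
\end{proposition}

\begin{proof}
In both cases, $\Delta=O(D)$ and $\beta D\ge\log2$.
By Lemmata \ref{lem:change} and \ref{lem:conc} and by \eqref{chi}, the event \eqref{good} has the asserted probability under $\mu_{\delta,\beta}$.
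Suppose that it occurs.

By the choice of $P$, we have $\langle C+G,P^*-P\rangle\le0$, that is,
\[
\ell\le-\langle G_{11},X\rangle+\langle G_{22},Y\rangle+2\langle G_{12},Z\rangle .
\]
Young's inequality and $ZZ^\tT\preceq X$ give
\[
2\langle G_{12},Z\rangle\le\eta\langle A,X\rangle+\eta^{-1}\|A^{-1/2}G_{12}\|_F^2\le\eta\langle A,X\rangle+\Delta .
\]
Consequently,
\[
\ell\le2\eta\langle A,X\rangle+\Delta+\Big(2\eta\theta g+\frac{2L}{\eta\theta\beta}\Big)\tr X .
\]
Inserting this and part 2 of Lemma \ref{lem:det} into $\nu\le2\ell+5\chi_0$, we arrive at
\[
\nu\le12\eta\nu+5\chi_0+3\Delta+\Big(12\eta\theta g+\frac{4L}{\eta\theta\beta}\Big)\tr X .
\]
In case a), the last term is $O(D)$, since $\tr X\le K$.
In case b), it is at most $16\eta\theta g\tr X\le8\eta(\nu+\chi_0)$ by part 3 of the lemma.
As $20\eta=\frac12$, we get $\nu\le11\chi_0+O(D)$ in both cases.

Finally, $J(\delta(P),\delta^*)\le2\chi(\delta(P),r)+2\chi_0$. By \eqref{id}, part 1 of the lemma and \eqref{chi},
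\[
\Psi(P)\le2(\ell+\chi_0)+2\chi_0\le4\nu+2\chi_0\le46\chi_0+O(D)\le184\,\tau J+O(D),
\]
and $184\,\tau<\frac14$.
\end{proof}

Chaining these steps yields the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ with the following property.
Let $E_K>0$ and $\varepsilon\in(0,1]$.
With probability at least $(\frac\varepsilon{2K})^{c\kappa}$, one of the first $c\log\frac{2K}\varepsilon$ iterates of Algorithm \ref{alg} satisfies $E(V)\le(1+\varepsilon)E_K$. Here one may take
\begin{enumerate}
\item $\kappa=K+K^2g_{K+1}/(\varepsilon E_K)$ for arbitrary data,
\item $\kappa=K^2\log(2K)/\gamma$ if $g_K\ge(1+\gamma)g_{K+1}$ with $\gamma\in(0,1]$,
\item $\kappa=K\log(2K)/\gamma$ if $g_j\ge(1+\gamma)g_{K+1}$ for all $j\le K$, with $\gamma\in(0,1]$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\bar g:=\max\{g,\varepsilon E_K/K\}\le E_K$ and $L:=c_1\log\frac{2K}\varepsilon$, where the absolute constant $c_1\ge2$ is fixed below.
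By Lemma \ref{lem:init}, we have $E_K\le(K+1)R\le4KE_K$.
So there is a $j\ge0$ with $2^j\le8K^2L/\varepsilon$ for which the initial value $\beta_1$ of $\beta$ lies in $[L/\bar g,2L/\bar g)$.
It is drawn with probability at least $\varepsilon/(16K^2L)=\e^{-O(L)}$, and we condition on this.
The $k$-th iteration then uses $\beta_k=2^{k-1}\beta_1$.

With $\theta=(L/(\beta_k\bar g))^{1/2}\le1$, condition a) of Proposition \ref{prop:step} is met by
\[
D_k':=2K\sqrt{\bar gL/\beta_k}\le2K\bar g\,2^{-(k-1)/2}.
\]
In parts 2 and 3, let $\theta_*$ be the corresponding effective gap, and call $k$ \emph{late} if $\beta_k\theta_*^2g\ge1600L$.
In part 1, no index is late.
For late $k$, we use condition b) with $D_k:=K\log(2K)/(\theta_*\beta_k)$, which is at most $D_k'$.
For all other $k$, we set $D_k:=D_k'$. Define
\[
J_0:=9K\bar g,\qquad J_k:=\tfrac14J_{k-1}+c_0D_k .
\]
Then $J_k\le c_2K\bar g\,2^{-k/2}$, where $c_2$ depends only on $c_0$.
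Let $T\ge1$ be the first index for which this bound is at most $\varepsilon E_K$. It satisfies
\begin{equation}\label{T}
2^{T/2}=O\Big(\frac{K\bar g}{\varepsilon E_K}\Big)=O\Big(\frac K\varepsilon\Big).
\end{equation}
In particular, $\beta_TE_K=O(LK^3/\varepsilon^3)$ with a constant independent of $c_1$.
We can therefore fix $c_1$ such that \eqref{L} holds for $\beta_1,\ldots,\beta_T$.

The initial distances satisfy $J(\delta,\delta^*)\le J_0$ by Lemma \ref{lem:init}.
We apply Proposition \ref{prop:step} to each iteration, conditionally on the previous ones.
It follows that $\Psi\le J_k$ holds for the $k$-th iterate, for all $k\le T$, with probability at least
\[
\exp\Big(-c_0\sum_{k=1}^T\beta_k(J_{k-1}+D_k)\Big).
\]
In this event, the $T$-th iterate has energy at most $(1+\varepsilon)E_K$.

It remains to show that the sum is $O(\kappa L)$.
The numbers $u_k:=\beta_kJ_{k-1}$ satisfy $u_1\le18KL$ and $u_{k+1}=\frac12u_k+2c_0\beta_kD_k$.
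Hence the sum is $O(KL+\sum_{k\le T}\beta_kD_k)$.
The terms $\beta_kD_k'=2K\sqrt{\bar gL\beta_k}\le2KL\,2^{k/2}$ grow geometrically.
By \eqref{T}, their sum is $O(LK^2\bar g/(\varepsilon E_K))$, which proves part 1.

If $\bar g>g$, this bound is $O(KL)$ and also proves parts 2 and 3. So let $\bar g=g$.
The indices which are not late contribute a geometric sum whose terms are at most $80KL/\theta_*$.
Each of the at most $T=O(L)$ late indices contributes $K\log(2K)/\theta_*$.
The total is $O(LK\log(2K)/\theta_*)$, as claimed.
\end{proof}

\begin{corollary}\label{cor:fptas}
For data with gap $\gamma$, the best of $(2K/\varepsilon)^{O(K^2\log(2K)/\gamma)}$ independent runs of Algorithm \ref{alg} satisfies $E(V)\le(1+\varepsilon)E_K$ with probability at least $0.99$.
For fixed $K$ and $\gamma$, this is a fully polynomial randomized approximation scheme.
\end{corollary}

For $K=1$, the number of restarts is $(2/\varepsilon)^{O(1/\gamma)}$.
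This case also covers each stage of the successive model in \cite{NNSS1}, provided that the projected data of that stage have a gap.

\section{Data without a Gap}\label{sec:nogap}

Part 1 of Theorem \ref{thm:main} is strong when $g_{K+1}$ is small compared with $E_K$.
We can enforce this by guessing the position of the solution within a small subspace $H$.
Subspaces which cannot be improved much by adding directions were used for dimension reduction by Sohler and Woodruff \cite{SW18}.
Our $H$ is smaller than theirs, since Algorithm \ref{alg} takes care of its complement.

We use the following result \cite[Theorem 1.3]{WY24}.
In time $\poly(N,d)$ and with probability at least $0.9$, one can select and rescale $\poly(K/\varepsilon)$ of the points such that the energy of every subspace of dimension at most $K$ changes only by a factor in $[1-\varepsilon,1+\varepsilon]$.

\begin{theorem}\label{thm:sqrt}
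For arbitrary data and $\varepsilon\in(0,1]$, a subspace of dimension at most $K$ with $E(V)\le(1+\varepsilon)E_K$ can be found with probability at least $\frac23$ in time
\[
\poly(N,d)+\exp\Big(O\Big(\frac{K^2}{\sqrt\varepsilon}\log^2\frac{2K}\varepsilon\Big)\Big).
\]
\end{theorem}

\begin{proof}
It suffices to reach the factor $1+O(\varepsilon)$ for small $\varepsilon$. Put $L:=\log\frac{2K}\varepsilon$.
Quantities without a superscript refer to the unconstrained problem.

1. \emph{We may assume that $N$, $d$ and $E_0/E_K$ are at most $\e^{O(L)}$.}
For $N$ and $d$, we pass to the selected points and their span. If $E_K=0$, we are done.
Otherwise, the energy of the classical PCA subspace lies in $[E_K,\sqrt NE_K]$.
Let $b$ be this energy divided by $\varepsilon$, and put
\[
\Theta:=\Big(I+b^{-2}\sum_iy_iy_i^\tT\Big)^{-1/2},\qquad y_i':=\Theta y_i .
\]
Then $\|y'_i\|\le b$.
If the columns of $B$ form an orthonormal basis of $V^\perp$, then those of $B':=\Theta^{-1}B$ span $(\Theta V)^\perp$.
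Moreover, $(B')^\tT y_i'=B^\tT y_i$ and $I\preceq(B')^\tT B'\preceq(1+E(V)^2/b^2)I$.
So the energy $E'$ of the new data satisfies
\[
\frac1{E(V)}\le\frac1{E'(\Theta V)}\le\frac1{E(V)}+\frac1b .
\]
Since $b\ge E_K/\varepsilon$, the map $\Theta^{-1}$ takes $(1+O(\varepsilon))$-optimal subspaces for $E'$ to such subspaces for $E$.
Further, $E_K'\ge E_K/2$, and so $E_0'/E_K'\le2N^{3/2}/\varepsilon$.

2. \emph{Construction of $H$.}
Let $H_0:=\{0\}$, and obtain $H_{j+1}$ by adding a leading eigenvector of $S_{H_j}$, stopping if this matrix vanishes.
By Lemma \ref{lem:add},
\[
E(H_j)-E(H_{j+1})\ge\tfrac12\|S_{H_j}\|,\qquad E(H_j)-E_K\le E(H_j)-E(H_j+V^*)\le K\|S_{H_j}\| .
\]
Thus $E(H_j)\le2E_K$ after $O(KL)$ steps.
Among the next $\lceil K/\sqrt\varepsilon\rceil$ subspaces, the one with the smallest $\|S_{H_j}\|$ is a subspace $H$ with
\[
\|S_H\|\le4\sqrt\varepsilon\,E_K/K,\qquad\dim H=O(KL+K/\sqrt\varepsilon).
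\]

3. \emph{Guessing.}
Take a $\zeta$-net of the unit ball of $H$, where $\zeta=\e^{-O(L)}$ is at most $\varepsilon E_K/(\sqrt KE_0)$.
For each tuple $u_1,\ldots,u_K$ of net points, put $W:=\operatorname{span}\{u_1,\ldots,u_K\}\oplus H^\perp$.
There are $\exp(O(KL\dim H))$ tuples.
Let $a_1,\ldots,a_K$ be an orthonormal basis of $V^*$.
For one of the tuples, $\|u_k-P_Ha_k\|\le\zeta$ for all $k$.
The vectors $u_k+(I-P_H)a_k$ then span a subspace of $W$ of energy at most $E_K+\sqrt K\zeta E_0\le(1+\varepsilon)E_K$.

4. \emph{Solving within $W$.}
If $\dim W\le K$, we take $W$ itself. Otherwise, let $V\subseteq W$ be optimal among the subspaces of dimension $K+1$.
Since $\dim P_HV\le K$, there is a unit vector $h\in V\cap H^\perp$. Put $V':=V\cap h^\perp$, so that $h\perp H+V'$.
The function $t\mapsto(t^2+\langle h,y_i\rangle^2)^{1/2}-t$ is non-increasing.
Comparing its values at $\dist(y_i,V)$ and $\dist(y_i,H+V)$, we get
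\begin{align*}
g_{K+1}^W\le E(V')-E(V)&\le E(H+V')-E(H+V)\\
&\le E(H)-E(H+V)\le(K+1)\|S_H\|\le8\sqrt\varepsilon\,E_K^W .
\end{align*}
So part 1 of Theorem \ref{thm:main} applies within $W$ with $\kappa\le K+8K^2/\sqrt\varepsilon$.
We run Algorithm \ref{alg} $\exp(O(\kappa L))$ times for every $W$ and return the best subspace found.
\end{proof}

\section{Remarks on the Gap and the Offset}\label{sec:remarks}

In this section, $W=\R^d$. In classical PCA, a small gap merely slows down the power method.
For the energy \eqref{E}, it has an exponential price.
The randomized Exponential Time Hypothesis states that, for some $c>0$, no bounded error algorithm solves 3-SAT with $n$ variables in time $O(2^{cn})$.
By the sparsification lemma \cite{IPZ01} and the standard linear size reductions, it excludes such algorithms with running time $2^{o(n)}$ for Max-Cut on $n$ vertices.

\begin{theorem}\label{thm:lower}
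Given a graph on $n$ vertices, $n$ sufficiently large, one can compute in polynomial time rational data with $g_1\ge(1+\frac1{20n})g_2$ and a number $\varepsilon\ge1/\poly(n)$ such that a maximum cut can be read off from every line with $E(V)\le(1+\varepsilon)E_1$.
Hence, under the randomized Exponential Time Hypothesis, no algorithm finds such a line for all data with gap $\gamma$ in time $2^{o(1/\gamma)}$ times a polynomial in the input length and $1/\varepsilon$.
\end{theorem}

\begin{proof}
Let $\varphi(v):=1-\sqrt{1-v}=\frac v2+\frac{v^2}8+\ldots$
The coefficients of this series are positive and sum to one, so the terms of order at least $k$ add up to at most $v^k$ on $[0,1]$.
Let $\xi_0,\ldots,\xi_n$ be independent random signs, $\zeta:=(\sqrt2\xi_0,\xi_1,\ldots,\xi_n)^\tT$ and $t:=1/(n+2)$.
Let $\Lambda$ be the Laplacian of the graph, so that $\|\Lambda\|\le n$.
For a matrix $0\preceq M\preceq I$ on $\R^{1+n}$ with lower right $n\times n$ block $M'$, define
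\[
\Gamma(M):=\EE\,\varphi(t\,\zeta^\tT M\zeta)+\Big(\frac t2-\frac{7t^2}{16}\Big)\tr M'+n^{-7}\langle\Lambda,M'\rangle .
\]
This function is monotone in $M$. Let $\Gamma_j$ be its maximum over the projectors of rank $j$.

1. \emph{The data.}
We construct points in a space containing $\R^{1+n}$ such that every projector $P$ of rank at most two, with compression $M$ to $\R^{1+n}$, satisfies
\begin{equation}\label{real}
|E_0-E(P)-\Gamma(M)|\le n^{-10}.
\end{equation}
First replace the signs by a $22$-wise independent family of polynomial size \cite{ABI86}.
The first ten terms of the series keep their expectations, and the remainder is at most $t^{11}\EE(\zeta^\tT M\zeta)^{11}=O(t^{11})$ for both families.
Next, the linear part of $\Gamma$ is a sum of $O(n^2)$ terms $\alpha\,v^\tT Mv$ with $\|v\|=1$ and $0<\alpha\le1$.
Replace each by $\frac{2\alpha}s\varphi(s\,v^\tT Mv)$ with $s:=n^{-14}$, at an error of at most $2s$.
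Thus $\Gamma(M)=\sum_j\omega_j\varphi(u_j^\tT Mu_j)+O(n^{-11})$, where $\|u_j\|\le1$ and the number of terms and the weights $\omega_j>0$ are polynomially bounded.

With additional orthonormal vectors $f_{jl}\perp\R^{1+n}$, we take the points
\[
y_{jl}:=\frac{\omega_j}p\hat y_{jl},\qquad\hat y_{jl}:=u_j+\sqrt{1-\|u_j\|^2}\,f_{jl},\qquad l=1,\ldots,p .
\]
Then $E_0-E(P)=\sum_{j,l}\frac{\omega_j}p\varphi(\|P\hat y_{jl}\|^2)$ and $\big|\|P\hat y_{jl}\|^2-u_j^\tT Mu_j\big|\le2\|Pf_{jl}\|$.
Since $|\varphi(v)-\varphi(v')|\le|v-v'|^{1/2}$ and $\sum_l\|Pf_{jl}\|^2\le2$, the additional error is at most $2p^{-1/4}\sum_j\omega_j$.
A polynomially large $p$ and sufficiently fine rounding give \eqref{real}.
By monotonicity of $\Gamma$, it follows that $|E_0-E_j-\Gamma_j|\le n^{-10}$ for $j=1,2$.

2. \emph{The gap.}
Up to sign, a unit vector in $\R^{1+n}$ has the form $a=(\sqrt{1-x},\sqrt x\,h)$ with $x\in[0,1]$ and $\|h\|=1$. We compute
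\[
\EE\langle a,\zeta\rangle^2=2-x,\qquad\EE\langle a,\zeta\rangle^4=4+4x-5x^2-2x^2\|h\|_4^4,
\]
so that
\begin{equation}\label{line}
\Gamma(aa^\tT)=t+\frac{t^2}8\Big(4+\frac x2-5x^2-2x^2\|h\|_4^4\Big)+O(t^3).
\end{equation}
Taking $x=\frac1{20}$ and $|h_i|=n^{-1/2}$ shows that $\Gamma_1=t+\frac{t^2}8(4+\frac1{80})+O(t^3)$.
Every plane has an orthonormal basis $a,a'$ in which the first coordinate of $a'$ vanishes.
Then $\EE\langle a',\zeta\rangle^2=1$, $\EE\langle a',\zeta\rangle^4\le3$ and $\EE\langle a,\zeta\rangle^2\langle a',\zeta\rangle^2\le2-x$. Hence
\[
\Gamma_2\le2t+\frac{t^2}8\max_{x\in[0,1]}\Big(4+\frac x2-5x^2+2(2-x)+3-\frac72\Big)+O(t^3)=2t+\frac{15}{16}t^2+O(t^3).
\]
For large $n$, we obtain $g_1-g_2\ge t^2/16$ and $g_2\le t+O(t^2)$. This gives the asserted gap.

3. \emph{The cut.}
Choose $\varepsilon\ge1/\poly(n)$ with $\varepsilon E_0\le n^{-10}$.
Given a $(1+\varepsilon)$-optimal line, project its direction to $\R^{1+n}$.
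By \eqref{real}, the projection is nonzero, and its normalization $a$ satisfies $\Gamma(aa^\tT)\ge\Gamma_1-3n^{-10}$.
By \eqref{line}, this forces $x\ge\frac1{40}$.
Let $\bar h\in\{\pm n^{-1/2}\}^n$ have the signs of $h$, and put $\varrho:=\|h-\bar h\|$. Then
\[
\|h\|_4^4-\frac1n=\sum_{i=1}^n\Big(h_i^2-\frac1n\Big)^2\ge\frac{\varrho^2}n,\qquad h^\tT\Lambda h\le\bar h^\tT\Lambda\bar h+2n\varrho,
\]
and $\bar h^\tT\Lambda\bar h$ is $4/n$ times the size of the cut defined by $\bar h$.

Suppose that this cut is not a maximum cut.
Let $a^*$ arise from $a$ by replacing $h$ with a vector in $\{\pm n^{-1/2}\}^n$ which defines a maximum cut.
No even moment of $\langle a,\zeta\rangle$ decreases under this replacement, compare \cite{Ea70}.
Indeed, $\EE(h_i\xi_i+h_j\xi_j)^{2k}=\frac12\big((u+v)^k+(u-v)^k\big)$ with $u=h_i^2+h_j^2$ and $v=2|h_ih_j|$.
This expression is non-decreasing in $v$, and the odd moments vanish.
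So we may repeatedly move two squares $h_i^2>\frac1n>h_j^2$ towards each other, keeping their sum, until all squares equal $\frac1n$.
Retaining only the gain in the fourth moment and the Laplacian term, we get
\[
\Gamma\big(a^*(a^*)^\tT\big)-\Gamma(aa^\tT)\ge x\Big(\frac{t^2\varrho^2}{160n}+n^{-7}\Big(\frac4n-2n\varrho\Big)\Big)\ge x\big(4n^{-8}-160\,n^{-11}t^{-2}\big).
\]
For large $n$, this exceeds $3n^{-10}$, a contradiction.
\end{proof}

On these instances, Corollary \ref{cor:fptas} needs time $2^{O(\gamma^{-1}\log\gamma^{-1})}$ with $\gamma=\frac1{20n}$.
For $K=1$ and $\varepsilon$ polynomially small in $\gamma$, the two bounds therefore match up to a logarithm in the exponent.

We have so far regarded the offset as given.
An example in \cite{NNSS1} shows that the best affine subspace can miss the geometric median, so the offset should be optimized as well.
This can be done by appending a large constant coordinate, a device used for centering in \cite{HWS19}.

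\begin{remark}\label{rem:offset}
Let $\bar E_j$ and $\bar g_j$ be the optimal values and their increments for \emph{affine} subspaces and points $x_i\in\R^d$.
Put $s:=\sum_i\|x_i\|$ and $y_i:=(x_i,b)\in\R^{d+1}$ with $b\ge6s$.
For $F=o+V$ with $o\perp V$, let $U_F$ be the span of $F\times\{b\}$.
If $e_i$ is the residual of $x_i$ with respect to $F$, then
\[
\dist(y_i,U_F)^2=\|e_i\|^2-\frac{\langle e_i,o\rangle^2}{\|o\|^2+b^2}.
\]
A linear subspace of energy at most $2s$ has distance at most $3s$ from $(0,b)$, so it is of the form $U_F$ with $\|o\|\le4s$.
For such subspaces, the two energies agree up to a factor $1-\iota$, where $\iota:=16s^2/b^2$.
In particular, $(1-\iota)\bar E_j\le E_{j+1}\le\bar E_j\le s$.

If $\bar g_K\ge(1+\gamma)\bar g_{K+1}$, it follows that $g_{K+1}\ge(1+\gamma)g_{K+2}-5\iota\bar E_K$.
Taking the trace in the last claim of Lemma \ref{lem:add} gives $\bar E_K\le2E_{K+1}\le4d\,g_{K+2}$.
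Hence the lifted data have gap $\gamma/2$ in dimension $K+1$ once $\iota\le\gamma/(40d)$.
Choosing $b$ so large that also $\iota\le\varepsilon/4$, we see that Corollary \ref{cor:fptas} holds for the affine problem under the affine gap condition.
The same lifting extends Theorem \ref{thm:sqrt}.
\end{remark}

\section{Conclusions}\label{sec:concl}

With random weights and restarts, Weiszfeld's iteration becomes a global method for robust PCA.
For fixed $K$ and a fixed gap, it reaches relative accuracy $\varepsilon$ in polynomial time, and for $K=1$ its exponential dependence on $1/\gamma$ is necessary under the randomized Exponential Time Hypothesis.

Several questions remain.
Our bounds concern Algorithm \ref{alg}, and we do not know whether randomizing only the starting point of the deterministic iteration can achieve the same.
We have not shown that the powers of $K$ or the exponent $\varepsilon^{-1/2}$ in Theorem \ref{thm:sqrt} are optimal.
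Finally, the constants in the proofs are large and we have made no numerical experiments, so the number of restarts needed in practice is still to be determined.

\appendix
\section{Appendix: Tail Bounds for Sums of Random Matrices}\label{sec:app}

The first bound below is due to Tropp \cite{Tr12} and the second to Hsu, Kakade and Zhang \cite{HKZ12}.
We apply them to matrices $F_i=\xi\,vv^\tT$ with a fixed unit vector $v$ and a real random variable $\xi$, for which $\log\EE\,\e^{F_i}=(\log\EE\,\e^\xi)\,vv^\tT$.

\begin{lemma}\label{lem:tropp}
Let $F_1,\ldots,F_N$ be independent random symmetric $p\times p$ matrices such that $F_i$ and $\e^{F_i}$ are integrable.
Then $F:=\sum_i(F_i-\log\EE\,\e^{F_i})$ satisfies, for $t>0$,
\[
\mathbb P\big(\lambda_{\max}(F)\ge t\big)\le\min\Big\{p\,\e^{-t},\ \frac{-\EE\tr F}{\e^t-t-1}\Big\}.
\]
\end{lemma}

\begin{proof}
By \cite[Lemma 3.4]{Tr12}, independent summands satisfy $\EE\tr\exp(\sum_iF_i)\le\tr\exp(\sum_i\log\EE\,\e^{F_i})$.
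Appending the deterministic summand $-\sum_i\log\EE\,\e^{F_i}$ gives $\EE\tr\e^F\le p$.
Now apply Markov's inequality to the nonnegative variables $\tr\e^F$ and $\tr(\e^F-F-I)$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ABI86} N.~Alon, L.~Babai, and A.~Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. \emph{J. Algorithms}, 7, 1986.
\bibitem{AM74} D.~F. Andrews and C.~L. Mallows. Scale mixtures of normal distributions. \emph{J. Roy. Statist. Soc. B}, 36, 1974.
\bibitem{CD85} G.~Celeux and J.~Diebolt. The SEM algorithm: a probabilistic teacher algorithm derived from the EM algorithm for the mixture problem. \emph{Comput. Statist. Quart.}, 2, 1985.
\bibitem{CW15} K.~L. Clarkson and D.~P. Woodruff. Input sparsity and hardness for robust subspace approximation. In \emph{FOCS}, 2015.
\bibitem{CP15} M.~B. Cohen and R.~Peng. $\ell_p$ row sampling by Lewis weights. In \emph{STOC}, 2015.
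\bibitem{DV07} A.~Deshpande and K.~Varadarajan. Sampling-based dimension reduction for subspace approximation. In \emph{STOC}, 2007.
\bibitem{DZHZ06} C.~Ding, D.~Zhou, X.~He, and H.~Zha. $R_1$-PCA: rotational invariant $L_1$-norm principal component analysis for robust subspace factorization. In \emph{ICML}, 2006.
\bibitem{Ea70} M.~L. Eaton. A note on symmetric Bernoulli random variables. \emph{Ann. Math. Statist.}, 41, 1970.
\bibitem{FMSW10} D.~Feldman, M.~Monemizadeh, C.~Sohler, and D.~P. Woodruff. Coresets and sketches for high dimensional subspace approximation problems. In \emph{SODA}, 2010.
\bibitem{FG22} R.~Fisher and D.~Garber. Local linear convergence of gradient methods for subspace optimization via strict complementarity. In \emph{NeurIPS}, 2022.
\bibitem{HP26} S.~Har-Peled. How to get close to the median shape. arXiv:2601.12529.
\bibitem{HWS19} B.~He, G.~Wan, and H.~Schweitzer. A bias trick for centered robust principal component analysis. arXiv:1911.08024, 2019.
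\bibitem{HKZ12} D.~Hsu, S.~M. Kakade, and T.~Zhang. Tail inequalities for sums of random matrices that depend on the intrinsic dimension. \emph{Electron. Commun. Probab.}, 17, 2012.
\bibitem{IPZ01} R.~Impagliazzo, R.~Paturi, and F.~Zane. Which problems have strongly exponential complexity? \emph{J. Comput. System Sci.}, 63, 2001.
\bibitem{LLMZ25} G.~Lerman, K.~Li, T.~Maunu, and T.~Zhang. Global convergence of iteratively reweighted least squares for robust subspace recovery. arXiv:2506.20533, 2025.
\bibitem{LM18} G.~Lerman and T.~Maunu. Fast, robust and non-convex subspace recovery. \emph{Inf. Inference}, 7, 2018.
\bibitem{LMTZ15} G.~Lerman, M.~B. McCoy, J.~A. Tropp, and T.~Zhang. Robust computation of linear models by convex relaxation. \emph{Found. Comput. Math.}, 15, 2015.
\bibitem{LMW26} H.~Lin, V.~Mirrokni, and D.~P. Woodruff. Nearly optimal strong coresets for $\ell_p$ subspace approximation. arXiv:2608.26047, 2026.
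\bibitem{MZL19} T.~Maunu, T.~Zhang, and G.~Lerman. A well-tempered landscape for non-convex robust subspace recovery. \emph{J. Mach. Learn. Res.}, 20, 2019.
\bibitem{NNSS1} S.~Neumayer, M.~Nimmer, S.~Setzer, and G.~Steidl. On the robust PCA and Weiszfeld's algorithm. arXiv:1902.04292, 2019.
\bibitem{NNSS2} S.~Neumayer, M.~Nimmer, S.~Setzer, and G.~Steidl. On the rotational invariant $L_1$-norm PCA. arXiv:1902.03840, 2019.
\bibitem{ORSS12} R.~Ostrovsky, Y.~Rabani, L.~J. Schulman, and C.~Swamy. The effectiveness of Lloyd-type methods for the $k$-means problem. \emph{J. ACM}, 59, 2012.
\bibitem{PC08} T.~Park and G.~Casella. The Bayesian lasso. \emph{J. Amer. Statist. Assoc.}, 103, 2008.
\bibitem{RW20} M.~Rei{\ss} and M.~Wahl. Nonasymptotic upper bounds for the reconstruction error of PCA. \emph{Ann. Statist.}, 48, 2020.
\bibitem{SV12} N.~D. Shyamalkumar and K.~Varadarajan. Efficient subspace approximation algorithms. \emph{Discrete Comput. Geom.}, 47, 2012.
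\bibitem{SW18} C.~Sohler and D.~P. Woodruff. Strong coresets for $k$-median and subspace approximation: goodbye dimension. In \emph{FOCS}, 2018.
\bibitem{Tr12} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12, 2012.
\bibitem{We37} E.~Weiszfeld. Sur le point pour lequel la somme des distances de $n$ points donn\'es est minimum. \emph{T\^ohoku Math. J.}, 43, 1937.
\bibitem{WY24} D.~P. Woodruff and T.~Yasuda. Root ridge leverage score sampling for $\ell_p$ subspace approximation. arXiv:2407.03262, 2024.
\end{thebibliography}
\end{document}
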